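# Spare Rank and the Price of Sharing $A$ in Federated Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSA-LoRA gives all clients one matrix $A$ and lets each keep its own matrix $B$. We ask how many spare rows $A$ needs before every client can compete with its own private adapter of rank $r$. We work in the least-squares model that motivates FedSA-LoRA, where $m$ clients have a common target update and arbitrary input covariances, and we find a sharp dichotomy. If $\sum_i1/\rho_i\le1$, then $m-1$ spare rows guarantee each client $i$ at most $\rho_i$ times its private loss, whatever the rank and the dimensions. If $\sum_i1/\rho_i>1$, the number of spare rows must grow linearly in $r$. Thus a bounded number of spare rows lowers the worst-case price of sharing from at least $4m^2/\pi^2$ to $m$, and no further. The guarantee holds at every local maximum of a log-determinant objective, and $m-1$ is the exact threshold for this property. It leads to an aggregation rule that uploads no $B$ matrix and needs $O(mr\log m)$ rotations at the server for equal weights and fixed accuracy.

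## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) fine-tunes a pre-trained weight $W_0$ by adding a product $BA$ of two thin matrices. Its small size makes it attractive in Federated Learning (FL) (McMahan et al., 2017), where clients train together without pooling their data. FedSA-LoRA (Guo et al., 2025) aggregates only $A$, so that client $i$ ends with the weight

$$W_0+B_iA. \tag{1}$$

Its motivation is a least-squares lemma: the best $A$ for a fixed $B$ does not depend on the input distribution, whereas the best $B$ for a fixed $A$ does.

However, this lemma does not say that one $A$ is good for everybody. Clients with different inputs would choose different matrices $B$, and hence different matrices $A$. The natural remedy is to give the shared matrix $r+p$ rows instead of $r$. We call $p$ the *spare rank*, and we call the worst-case ratio between a client's loss under (1) and its loss with a private rank-$r$ adapter the *price of sharing*.

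Two existing constructions bound this price. Stacking all private adapters, as in Wang et al. (2024), gives price $1$ with $p=(m-1)r$. Gaussian sketching (Halko et al., 2011) gives each client an expected ratio of at most $1+r/(p-1)$. In both cases the spare rank must grow with $r$ to keep the price bounded. We ask which guarantees are possible when it does not.

To answer this, we use the fact that each client leaves $p$ combinations of the shared rows unused. When $p\ge m-1$, one of them can be turned toward a badly served client at a controlled cost to all the others. Based on this observation, we introduce Federated Spare-Rank LoRA (FedSR-LoRA).

Our contributions are as follows:

- We characterize the guarantees that a rank-independent spare rank can give. Factors $(\rho_1,\dots,\rho_m)$ are attainable exactly when $\sum_i1/\rho_i\le1$, and then $m-1$ spare rows suffice (Theorem 2).
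- We show that a log-determinant objective has no bad local maxima when $p\ge m-1$, and that this fails for $1\le p\le m-2$ (Theorem 1 and Proposition 2). The summed training loss has arbitrarily bad local minima at every spare rank (Proposition 1).
- We determine the price up to absolute constants for all $p\ge m-1$, where it is $\Theta(\min\{m,1+r/p\})$. For fixed $r$ and $p\ge1$ it grows as $\Theta(m^{2/(p+1)})$ (Theorems 3 and 4).

## 2 Related Work

### 2.1 LoRA in Federated Learning

The least-squares asymmetry between $A$ and $B$ goes back to Zhu et al. (2024). FFA-LoRA (Sun et al., 2024) freezes $A$, FedSA-LoRA (Guo et al., 2025) trains and shares it, and FedRot-LoRA (Zhang et al., 2026) rotates the factors before averaging. Du et al. (2026) share a subspace that depends on the clients' input covariances. The closest work in this line is Xu et al. (2026), who express the errors of sharing $A$ and of sharing $B$ as projection residuals and choose between the two schemes. In contrast, we bound the residual against each client's private optimum.

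### 2.2 Shared Subspaces and Plank Theorems

In fair PCA, $m-1$ extra dimensions suffice to match the best *shared* projection for $m$ groups (Samadi et al., 2018), and $O(\sqrt m)$ suffice as well (Tantipongpipat et al., 2019). These arguments preserve one scalar constraint per group. Our problem imposes an $r\times r$ matrix inequality for each client, so counting constraints would give a bound that grows with $r$.

The condition $\sum_i1/\rho_i\le1$ comes from the complex plank theorem of Ball (2001). It states that for unit vectors $v_i$ and weights $w_i\ge0$ summing to one, some complex unit vector $z$ has $|\langle v_i,z\rangle|^2\ge w_i$ for all $i$. Taking the span of the real and imaginary parts of $z$ proves our existence statement for $r=1$, with a single spare row. For real vectors the corresponding bound is only of order $1/m^2$, by the zone theorem (Jiang & Polyanskii, 2017). We show that real subspaces of any dimension meet the complex bound at an additive cost independent of that dimension.

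We borrow the idea of maximizing a weighted product from Ortega-Moreno (2021) and Glazyrin et al. (2021). Their complex argument rests on the maximum principle, which we replace by a rotation in the spare rows. Improving a determinant by exchange steps is familiar from optimal design (Fedorov, 1972).

## 3 Motivating Example

**Preliminary.** There are $m\ge2$ clients and a common target $W_0+\Delta$, with $\Delta\in\mathbb R^{k\times d}$. The inputs of client $i$ have second moment $\Sigma_i$, so an update $M$ has loss

$$\mathcal L_i(M)=\|(\Delta-M)\Sigma_i^{1/2}\|_F^2.$$

Put $R=r+p$. For a shared matrix $A\in\mathbb R^{R\times d}$, we compare

$$\ell_i(A)=\min_B\mathcal L_i(BA)\qquad\text{and}\qquad \mathrm{OPT}_i=\min_{\operatorname{rank}M\le r}\mathcal L_i(M).$$

Positive factors $(\rho_1,\dots,\rho_m)$ are *attainable at $(r,p)$* if, for all $k,d,\Delta,\Sigma_1,\dots,\Sigma_m$, some $A$ satisfies $\ell_i(A)\le\rho_i\,\mathrm{OPT}_i$ for every $i$. The price $\kappa(m,r,p)$ is the infimum of the $\rho$ for which $(\rho,\dots,\rho)$ is attainable. When $k\le R$ the matrix $A$ can contain all rows of $\Delta$, so we assume $k>R$.

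We identify a matrix $U$ having orthonormal columns with its column space, and write $P_U=UU^\top$. Let $V_i\in\mathbb R^{k\times r}$ hold leading orthonormal eigenvectors of $\Delta\Sigma_i\Delta^\top$. By the Eckart–Young theorem, $V_iV_i^\top\Delta$ attains $\mathrm{OPT}_i$. For an $R$-dimensional subspace $U\subset\mathbb R^k$, define

$$\lambda_i(U)=\lambda_{\min}(V_i^\top P_UV_i).$$

The following lemma is a standard oblique-projection estimate. All proofs are in the Appendix.

**Lemma 1.** *Suppose $\lambda_i(U)>0$, and put $A=U^\top\Delta$ and $B_i=V_i(U^\top V_i)^+$. For every $M$ whose columns lie in $V_i$ and every input $x$,*

$$\|(\Delta-B_iA)x\|^2\le\|(\Delta-M)x\|^2/\lambda_i(U).$$

*In particular, $\ell_i(A)\le\mathrm{OPT}_i/\lambda_i(U)$.*

**Remark 1.** The matrix $U^\top\Delta$ is the optimal $A$ for the fixed factor $B=U$, as in Lemma 1 of Guo et al. (2025). Our task is to choose $U$. The update $B_iA$ above still has rank at most $r$.

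The obvious alternatives perform poorly in the worst case.

**Proposition 1.** *Let $r\ge1$.*

1. *Without spare rank, $\kappa(m,r,0)\ge1/\sin^2(\pi/2m)\ge4m^2/\pi^2$.*
2. *Sharing $B$ and keeping $A_i$ local has infinite price whenever $R<mr$. So does freezing $A$ independently of $\Delta$, whenever $R<d$.*
3. *For every $p$, already with two clients, $\sum_i\mathcal L_i(B_iA)$ has local minima whose value is an arbitrarily large multiple of $\sum_i\mathrm{OPT}_i$.*

Part 1 uses the classical extremal configuration for the zone problem. Part 3 shows that adding rows is not enough if they are only trained to a local minimum of the usual objective.

## 4 Our Method

### 4.1 Federated Spare-Rank Low-Rank Adaptation

Fix weights $w_i>0$ summing to one. We choose $U$ by increasing

$$\Phi(U)=\sum_{i=1}^m w_i\log\det(V_i^\top P_UV_i)\le0. \tag{2}$$

Suppose $\Phi(U)$ is finite. Take unit vectors $h\perp U$ and $y\in\mathbb R^R$. Let $U_\theta$ be obtained from $U$ by replacing the direction $Uy$ with $\cos\theta\,Uy+\sin\theta\,h$. Define

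$$Y_i=U^\top V_i,\qquad a_i=Y_i(Y_i^\top Y_i)^{-1}V_i^\top h,$$

and let $F_i$ be the orthogonal projector onto $\ker Y_i^\top$. This kernel has dimension $p$. It consists of the combinations of rows that the matrix $B_i$ of Lemma 1 does not use.

**Lemma 2.** *For every $i$ and $\theta$,*

$$\frac{\det(V_i^\top P_{U_\theta}V_i)}{\det(V_i^\top P_UV_i)}=\big(\cos\theta+\langle a_i,y\rangle\sin\theta\big)^2+(1+\|a_i\|^2)\,\|F_iy\|^2\sin^2\theta. \tag{3}$$

*Moreover, suppose $\lambda=\lambda_j(U)<1$. Let $v\in V_j$ be a unit vector with $\|P_Uv\|^2=\lambda$, and take $h=(v-P_Uv)/\sqrt{1-\lambda}$. Then $1+\|a_j\|^2=1/\lambda$.*

The first term of (3) is the only way a small rotation can seriously harm a client, and it depends on $y$ through a single number. One linear condition per client therefore protects that client, however large $r$ is.

For $p\ge m-1$ and an accuracy $\varepsilon\in(0,1)$, FedSR-LoRA proceeds as follows.

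1. **Initialization.** Let $\mathcal S=V_1+\dots+V_m$. If $\dim\mathcal S\le R$, take $U=\mathcal S$ and go to step 3, padding $A$ with zero rows. Otherwise draw a uniformly random $R$-dimensional subspace $U\subset\mathcal S$.
2. **Rotation.** While some client $j$ has $\lambda=\lambda_j(U)<(1-\varepsilon)w_j$, take $h$ as in Lemma 2. Choose a unit vector $y\in\ker Y_j^\top$ with $\langle a_i,y\rangle\ge0$ for all $i\ne j$. Replace $U$ by $U_\theta$, where $\theta\in(0,\pi/2)$ and $\sin^2\theta=(w_j-\lambda)/(1-\lambda)$.
3. **Aggregation.** Broadcast $A=U^\top\Delta$. Each client refits $B_i$ by least squares.

**Communication.** The server needs neither $\Delta$ nor the matrices $V_i$. Assume here that each $\Delta\Sigma_i\Delta^\top$ has rank at least $r$. Client $i$ normalizes its private adapter so that its left factor is $V_i$, and uploads the right factor $A_i=V_i^\top\Delta$. After these are broadcast, it returns the $r\times r$ matrices

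$$A_l\Sigma_iA_i^\top(A_i\Sigma_iA_i^\top)^{-1}=V_l^\top V_i,\qquad l=1,\dots,m.$$

The equality holds because $V_i$ is an invariant subspace of $\Delta\Sigma_i\Delta^\top$. Steps 1 and 2 stay inside $\mathcal S$ and use only these inner products. They produce $U=\sum_iV_iC_i^\top$ with known matrices $C_i\in\mathbb R^{R\times r}$, so $A=\sum_iC_iA_i$. Thus FedSR-LoRA averages the $A$ matrices with matrix weights, after two rounds of uploads.

### 4.2 Convergence Analysis

**Theorem 1.** *Let $p\ge m-1$, and let $V_1,\dots,V_m$ be any $r$-dimensional subspaces of $\mathbb R^k$.*

1. *Every local maximizer $U$ of $\Phi$ with finite value satisfies*
$$\|P_Uv\|^2\ge w_i\|v\|^2\qquad\text{for all }i\text{ and all }v\in V_i. \tag{4}$$
*In particular, a subspace of dimension $r+m-1$ satisfying (4) exists.*
2. *FedSR-LoRA stops after at most $2r\log(11m)/(\varepsilon^2\min_iw_i)$ rotations in expectation. Its output satisfies $\ell_i(A)\le\mathrm{OPT}_i/((1-\varepsilon)w_i)$ for every $i$.*

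Neither statement involves the layer dimensions or a condition number. The threshold in part 1 is exact.

**Proposition 2.** *Let $1\le p\le m-2$ and $w_i=1/m$. For some $r$ and some $V_1,\dots,V_m$, the function $\Phi$ has a strict local maximizer that violates (4).*

## 5 Optimality and In-depth Analyses

### 5.1 The Price of Sharing

Our main result shows that no choice of $A$ improves on Theorem 1 unless the spare rank grows with $r$.

**Theorem 2.** *Let $s=\sum_i1/\rho_i$.*

1. *If $s\le1$, then $(\rho_1,\dots,\rho_m)$ is attainable at $(r,p)$ for every $r$ and every $p\ge m-1$.*
2. *If $s>1$ and $(\rho_1,\dots,\rho_m)$ is attainable at $(r,p)$, then $p\ge(1-1/s)\lfloor r/(m-1)\rfloor$.*

*Consequently, for every fixed $p\ge m-1$,*

$$\sup_r\kappa(m,r,p)=\lim_{r\to\infty}\kappa(m,r,p)=m.$$

For example, ten clients can be forced to pay a factor above $40$ without spare rank. Nine spare rows guarantee a factor of $10$ at every rank, and no fixed number of spare rows guarantees $9.99$ at every rank.

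**Corollary 1.** *For $p\ge m-1$,*

$$\inf_A\sum_i\ell_i(A)\le\Big(\sum_i\sqrt{\mathrm{OPT}_i}\Big)^2\le m\sum_i\mathrm{OPT}_i.$$

*For fixed $p$, the constant $m$ cannot be replaced by a smaller one valid for all $r$.*

### 5.2 Effect of Data Heterogeneity

So far the clients have differed only in their inputs. Now let client $i$ have any joint distribution of inputs $x$ and targets $z$ with finite second moments, and put $\mathcal R_i(M)=\mathbb E_i\|z-(W_0+M)x\|^2$.

**Corollary 2.** *Let $p\ge m-1$. For any common update $\Delta$ and any private updates $M_i$ of rank at most $r$, there are $A\in\mathbb R^{R\times d}$ and matrices $B_i$ such that*

$$\sqrt{\mathcal R_i(B_iA)}\le w_i^{-1/2}\Big(\sqrt{\mathcal R_i(M_i)}+\sqrt{\mathcal R_i(\Delta)}\Big)\qquad\text{for every }i.$$

Thus sharing $A$ is accurate whenever both private LoRA and a common full-rank update are accurate.

### 5.3 Effect of LoRA Rank

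**Theorem 3.** *Let $p\ge1$ and $\mu=\min\{m,1+r/p\}$.*

1. $\kappa(m,r,p)\ge\mu/6$.
2. *If $p\ge2$, then $\kappa(m,r,p)\le m\big(1+\frac{m-1}{p-1}\big)$.*
3. *If $p\ge\max\{3,\log_2m\}$, then $\kappa(m,r,p)\le128(1+r/p)$.*

*Hence $\kappa(m,r,p)=\Theta(\mu)$ with absolute constants whenever $p\ge m-1$. The same holds under the condition of part 3 when $r\le mp$.*

Part 3 is the Gaussian sketching argument of Halko et al. (2011) with higher moments. For $p\ge m-1$, the theorem says that the better of sketching and FedSR-LoRA is optimal up to a constant.

### 5.4 Effect of Number of Clients

**Theorem 4.** *For fixed $r\ge1$ and $p\ge1$, we have $\kappa(m,r,p)=\Theta(m^{2/(p+1)})$ as $m\to\infty$. The constants depend on $r$ and $p$.*

## 6 Conclusion

In this work, we determine what a shared matrix $A$ can guarantee with a spare rank independent of $r$. The attainable factors are exactly those with $\sum_i1/\rho_i\le1$, and $m-1$ spare rows reach all of them. A sequence of explicit rotations gets arbitrarily close to each such guarantee.

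Our results concern one linear layer with known second moments, and we report no experiments. They do not describe the training dynamics of FedSA-LoRA. We also do not know whether fewer than $m-1$ spare rows suffice in Theorem 2, since Proposition 2 only limits the local maxima of $\Phi$.

## A Appendix

We use two standard facts about an $R\times r$ standard Gaussian matrix $Z$ (Muirhead, 1982, Chapter 3). First, $\det(Z^\top Z)$ is distributed as a product of independent variables $\chi^2_R,\dots,\chi^2_{R-r+1}$. Second, $1/(c^\top(Z^\top Z)^{-1}c)\sim\chi^2_{R-r+1}$ for every fixed unit vector $c$.

### A.1 Proof of Lemma 1

Put $Q_i=B_iU^\top$. Since $U^\top V_i$ has full column rank, $Q_iV_i=V_i$. The range of $Q_i$ lies in $V_i$, and $\|Q_i\|=\|(U^\top V_i)^+\|=\lambda_i(U)^{-1/2}$. In an orthonormal basis adapted to $V_i\oplus V_i^\perp$,

$$Q_i=\begin{pmatrix}I&S\\0&0\end{pmatrix},\qquad I-Q_i=\begin{pmatrix}0&-S\\0&I\end{pmatrix}$$

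for some $S$. Both matrices have norm $\sqrt{1+\|S\|^2}$, so

$$\|I-Q_i\|=\|Q_i\|=\lambda_i(U)^{-1/2}. \tag{5}$$

Since $B_iA=Q_i\Delta$ and $(I-Q_i)M=0$, we have $\Delta-B_iA=(I-Q_i)(\Delta-M)$. This gives the pointwise bound. Taking $M=V_iV_i^\top\Delta$ and averaging over $x$ gives the bound on $\ell_i(A)$. ∎

### A.2 Proof of Lemma 2

We drop the index $i$ and write $c=\cos\theta$ and $s=\sin\theta$. With $n=ch-sUy$, we have $P_{U_\theta}=P_U+hh^\top-nn^\top$. Put

$$G=Y^\top Y,\qquad z=V^\top h,\qquad b=V^\top n=cz-sY^\top y.$$

Then $V^\top P_{U_\theta}V=G+zz^\top-bb^\top$. By the matrix determinant lemma, the ratio in (3) equals

$$(1+z^\top G^{-1}z)(1-b^\top G^{-1}b)+(z^\top G^{-1}b)^2.$$

Let $\alpha=\|a\|^2$, $e=\langle a,y\rangle$ and $f=\|Fy\|^2$. Then $z^\top G^{-1}z=\alpha$, $z^\top G^{-1}Y^\top y=e$ and $y^\top YG^{-1}Y^\top y=1-f$. The ratio is therefore

$$(1+\alpha)\big(c^2(1-\alpha)+2cse+s^2f\big)+(c\alpha-se)^2=(c+se)^2+(1+\alpha)fs^2.$$

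For the last claim, write $v=V_j\xi$, where $\xi$ is a unit vector with $Y_j^\top Y_j\xi=\lambda\xi$. Then $V_j^\top h=\sqrt{1-\lambda}\,\xi$, so $\|a_j\|^2=(1-\lambda)/\lambda$. ∎

For later use, taking logarithms in (3) and expanding gives

$$\Phi(U_\theta)-\Phi(U)=2\theta\Big\langle\sum_iw_ia_i,\,y\Big\rangle+\theta^2\,y^\top Hy+O(\theta^3), \tag{6}$$

where

$$H=\sum_iw_i(1+\|a_i\|^2)F_i-\sum_iw_ia_ia_i^\top-I.$$

### A.3 Proof of Theorem 1

Suppose $\Phi(U)$ is finite and $\lambda=\lambda_j(U)<w_j$. Take $h$ as in Lemma 2.

*Existence of $y$.* The space $\ker Y_j^\top$ has dimension $p\ge m-1$. It therefore contains a unit vector orthogonal to $m-2$ of the $m-1$ vectors $a_i$ with $i\ne j$. Changing its sign if necessary makes its inner product with the remaining one nonnegative. This is the vector $y$ required in step 2.

*Gain of a rotation.* Let $\theta\in(0,\pi/2)$ and $t=\sin^2\theta$. For $i\ne j$, the ratio (3) is at least $\cos^2\theta=1-t$. For $i=j$, we have $F_jy=y$. Also $\langle a_j,y\rangle=0$, because $a_j$ lies in the range of $Y_j$. The ratio for client $j$ is thus $1-t+t/\lambda$, and

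$$\Phi(U_\theta)-\Phi(U)\ge(1-w_j)\log(1-t)+w_j\log(1-t+t/\lambda). \tag{7}$$

*Part 1.* The right side of (7) vanishes at $t=0$, where its derivative is $w_j/\lambda-1>0$. Hence $U$ is not a local maximizer. The function $e^\Phi$ is continuous on the compact set of $R$-dimensional subspaces and is positive almost everywhere. A global maximizer with finite value therefore exists, and it satisfies (4).

*Part 2.* If $\dim\mathcal S\le R$, then $\lambda_i(U)=1$ for all $i$ and no rotation occurs. Otherwise, substitute $t=(w_j-\lambda)/(1-\lambda)$ in (7). Each rotation increases $\Phi$ by at least

$$w_j\log\frac{w_j}{\lambda}+(1-w_j)\log\frac{1-w_j}{1-\lambda}=\int_\lambda^{w_j}\frac{w_j-u}{u(1-u)}\,du\ge\frac{(w_j-\lambda)^2}{2w_j}\ge\frac{\varepsilon^2w_j}{2}.$$

Since $\Phi\le0$, there are at most $-2\Phi(U^{(0)})/(\varepsilon^2\min_iw_i)$ rotations, where $U^{(0)}$ is the initial subspace.

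Let $D=\dim\mathcal S\le mr$. By rotation invariance, $\det(V_i^\top P_{U^{(0)}}V_i)$ has the law of $\det(Z_1^\top Z_1)/\det(Z^\top Z)$. Here $Z$ is a $D\times r$ standard Gaussian matrix and $Z_1$ consists of its first $R$ rows. Concavity of the logarithm gives

$$\log n\ge\mathbb E\log\chi^2_n\ge\log n+\mathbb E\log\chi^2_1\ge\log(n/4),$$

since $\mathbb E\log\chi_1^2=-1.27\ldots$. Consequently,

$$\mathbb E\,\Phi(U^{(0)})\ge\log\frac{r!}{(4D)^r}\ge-r\log(4em)\ge-r\log(11m).$$

At termination $\lambda_i(U)\ge(1-\varepsilon)w_i$ for all $i$, and Lemma 1 bounds the losses. ∎

### A.4 Proof of Theorem 2 and Corollaries 1 and 2

Our lower bounds on $\kappa$ use the following family of instances.

**Lemma 3.** *Let $n>p$, $\nu=n-p$, $k=d=r+n$ and $\Delta=I$. For $0<\delta<1$ and $n$-dimensional subspaces $T_i$, put $\Sigma_i=I-(1-\delta)P_{T_i}$. Every $A\in\mathbb R^{R\times d}$ has a $\nu$-dimensional subspace $N$ in its kernel, and for every $i$,*

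$$\frac{\mathrm{OPT}_i}{\ell_i(A)}\le\frac{n}{\nu^2}\big(\delta\nu+\|P_{T_i}N\|_F^2\big). \tag{8}$$

*Proof.* The kernel has dimension at least $k-R=\nu$, and $\mathrm{OPT}_i=n\delta$. For any $B$, the Cauchy–Schwarz inequality gives

$$\nu^2=\big(\operatorname{tr}N^\top(I-BA)N\big)^2\le\mathcal L_i(BA)\,\|\Sigma_i^{-1/2}N\|_F^2\le\mathcal L_i(BA)\big(\nu+\|P_{T_i}N\|_F^2/\delta\big).$$

Minimizing over $B$ and rearranging proves (8). ∎

*Proof of Theorem 2.* If $s\le1$, take $w_i=1/(s\rho_i)\ge1/\rho_i$. Part 1 follows from Theorem 1 and Lemma 1.

For part 2, let $n=\lfloor r/(m-1)\rfloor$. There is nothing to prove if $p\ge n$. Otherwise, since $mn\le r+n$, we can take the subspaces $T_i$ in Lemma 3 mutually orthogonal. Then $\sum_i\|P_{T_i}N\|_F^2\le\nu$, so every $A$ satisfies

$$\sum_i\frac{\mathrm{OPT}_i}{\ell_i(A)}\le\frac{n}{n-p}(1+m\delta). \tag{9}$$

Attainability makes the left side at least $s$ for some $A$. Letting $\delta\to0$ gives $s\le n/(n-p)$, which is part 2. With equal factors, the same argument gives

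$$\kappa(m,r,p)\ge m(1-p/n)\qquad\text{whenever }n>p. \tag{10}$$

Together with part 1, this proves the final assertion. ∎

*Proof of Corollary 1.* Apply Theorem 1 and Lemma 1 with $w_i$ proportional to $\sqrt{\mathrm{OPT}_i}+\gamma$, and let $\gamma\downarrow0$. This gives the first inequality. The second is Cauchy–Schwarz. In the instance used for (9), all $\mathrm{OPT}_i$ are equal, so the arithmetic–harmonic mean inequality gives

$$\frac{\sum_i\ell_i(A)}{\sum_i\mathrm{OPT}_i}\ge\frac{m(1-p/n)}{1+m\delta}.$$

The right side tends to $m$ as $\delta\to0$ and $r\to\infty$. ∎

*Proof of Corollary 2.* Let $V_i$ be an $r$-dimensional subspace containing the columns of $M_i$. Choose $U$ satisfying (4), and define $A$, $B_i$ and $Q_i$ as in Section A.1. For $\tilde z=z-W_0x$,

$$\tilde z-B_iAx=(I-Q_i)(\tilde z-M_ix)+Q_i(\tilde z-\Delta x).$$

Now apply (5) and the triangle inequality in $L^2$. ∎

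### A.5 Proof of Proposition 1

*Part 1.* Use Lemma 3 with $n=\nu=1$. Let the lines $T_i$ lie in a fixed plane at angles $i\pi/m$. The projection of $N$ onto that plane is zero or lies within angle $\pi/2m$ of the line perpendicular to some $T_i$. For that client, $\|P_{T_i}N\|_F\le\sin(\pi/2m)$. Let $\delta\to0$ in (8).

*Part 2.* Take $\Delta=I_{mr}$ and $\Sigma_i=P_i+\delta(I-P_i)$, where the $P_i$ project onto mutually orthogonal blocks of dimension $r$. Then $\mathrm{OPT}_i=(m-1)r\delta$. If $B$ has fewer than $mr$ columns, some unit vector $u$ satisfies $u^\top B=0$. Hence

$$\sum_i\mathcal L_i(BA_i)\ge\sum_iu^\top\Sigma_iu\ge1,$$

and the ratio diverges as $\delta\to0$.

For a frozen $A$, take a unit vector $u\in\ker A$, and set $\Sigma_i=I$ and $\Delta=e_1u^\top$. Then $\mathrm{OPT}_i=0$ and $\ell_i(A)=1$.

*Part 3.* Take $\Delta=I_{2R+1}$ and $0<\eta<1$. Let $(g,g')\in\mathbb R^R\times\mathbb R$ be standard Gaussian. The two clients have inputs distributed as

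$$(\eta g,\;0,\;g')\qquad\text{and}\qquad(\eta^3g,\;2\eta g,\;\eta g').$$

Then $\mathrm{OPT}_1+\mathrm{OPT}_2\le(6R+1)\eta^2$.

Every $A$ near $A_0=[I,0,0]$ has the row space of some $[I,E,b]$ with $E$ and $b$ small. For client $i$, the resulting features are a linear function of $(g,g')$ with kernel spanned by $(-\zeta_i,1)$, where

$$\zeta_1=b/\eta,\qquad\zeta_2=(\eta^2I+2E)^{-1}b.$$

Least squares recovers exactly the component orthogonal to this kernel. Therefore

$$\ell_1(A)=\frac{\eta^2\|\zeta_1\|^2+1}{1+\|\zeta_1\|^2}\ge1-\frac{\|b\|^2}{\eta^2},$$

$$\ell_2(A)=\frac{(\eta^6+4\eta^2)\|\zeta_2\|^2+\eta^2}{1+\|\zeta_2\|^2}\ge\eta^2+\frac{3\eta^2\|\zeta_2\|^2}{1+\|\zeta_2\|^2}.$$

For sufficiently small $E$ and $b$, we have $\|\zeta_2\|^2/(1+\|\zeta_2\|^2)\ge\|b\|^2/(2\eta^4)$. Thus $\ell_1(A)+\ell_2(A)\ge1+\eta^2$, with equality at $A_0$. So $A_0$, together with its optimal $B_1$ and $B_2$, is a local minimizer. Its value exceeds $1$, and the ratio diverges as $\eta\to0$. ∎

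### A.6 Proof of Proposition 2

Let $R=mp+1$, $r=R-p$ and $k=R+1$. Write $\mathbb R^R$ as an orthogonal sum of $p$-dimensional spaces $\mathcal F_1,\dots,\mathcal F_m$ and the span of a unit vector $e$.

Choose $b_2,\dots,b_m\in\mathcal F_1$ as follows. Let $p+1$ of them be the unit vertices of a centered regular simplex, and let the rest be zero. This is possible because $p+1\le m-1$. With $\alpha^2=m-\frac12$, put

$$a_1=\alpha e,\qquad a_i=b_i-\frac{\alpha e}{m-1}\quad(i\ge2),\qquad V_i=\{(u,\langle a_i,u\rangle):u\in\mathbb R^R,\ u\perp\mathcal F_i\}.$$

Take $U=\mathbb R^R\times\{0\}$ and $h=(0,1)$. Since $a_i\perp\mathcal F_i$, these $a_i$ are the vectors defined in Section 4.1, and $F_i$ projects onto $\mathcal F_i$.

We have $\sum_ia_i=0$ and $\sum_ia_ia_i^\top\succeq F_1$. Moreover,

$$1+\|a_1\|^2=m+\tfrac12,\qquad1+\|a_i\|^2\le2+\frac{m-1/2}{(m-1)^2}<3\le m\quad(i\ge2).$$

The linear term of (6) therefore vanishes, and $H$ is negative definite. Since $k=R+1$, the curves $U_\theta$ cover all tangent directions at $U$. Hence $U$ is a strict local maximizer, although $\lambda_1(U)=1/(1+\|a_1\|^2)<1/m$. ∎

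### A.7 Proof of Theorem 3

*Part 1.* Taking $\Delta=\Sigma_i=I_k$ and letting $k\to\infty$ shows that $\kappa\ge1$. Duplicating clients shows that $\kappa$ is nondecreasing in $m$. Put

$$m'=\min\{m,\,1+\lfloor r/(2p)\rfloor\}\ge\mu/3.$$

If $m'=1$, the claim follows from $\kappa\ge1$. Otherwise $\lfloor r/(m'-1)\rfloor\ge2p$, and (10) with $m'$ clients gives $\kappa\ge m'/2$.

*Part 2.* Let $U$ maximize $\Phi$ with $w_i=1/m$. Fix $j$ with $\lambda_j(U)<1$, take $h$ as in Lemma 2, and put $t_i=w_i(1+\|a_i\|^2)$. By (6), $H\preceq0$, which means

$$\sum_it_iF_i\preceq I+\sum_iw_ia_ia_i^\top.$$

Let $J=\{i:t_i>1\}$, and let $P$ project onto the sum of the ranges of the $F_i$ with $i\in J$. Then $\operatorname{tr}P\le p|J|$, and $\operatorname{tr}(PF_i)=p$ for $i\in J$. Taking the trace against $P$ gives

$$p\sum_{i\in J}t_i\le p|J|+\sum_it_i-1.$$

With $\tau=\sum_{i\in J}(t_i-1)$, we have $\sum_it_i\le m+\tau$. Hence $p\tau\le m-1+\tau$, and

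$$\frac1{m\lambda_j(U)}=t_j\le1+\tau\le1+\frac{m-1}{p-1}.$$

Lemma 1 completes this part.

*Part 3.* Let $\Omega$ be an $R\times k$ standard Gaussian matrix, and set $A=\Omega\Delta$ and $B_i=V_i(\Omega V_i)^+$. Put $E_i=(I-P_{V_i})\Delta\Sigma_i^{1/2}$. By orthogonality, almost surely

$$\mathcal L_i(B_iA)=\|E_i\|_F^2+\|(\Omega V_i)^+\Omega E_i\|_F^2.$$

Write $E_iE_i^\top=\mathrm{OPT}_i\sum_t\tau_te_te_t^\top$, where the $e_t$ are unit vectors orthogonal to $V_i$ and the $\tau_t\ge0$ sum to one. Then

$$\ell_i(A)\le(1+X_i)\,\mathrm{OPT}_i,\qquad X_i=\sum_t\tau_t\|(\Omega V_i)^+\Omega e_t\|^2. \tag{11}$$

Put $q=p+1$. The vector $\Omega e_t$ is independent of $\Omega V_i$. By the second Gaussian fact, each squared norm in (11) is distributed as $\chi^2_r/\chi^2_q$, with independent numerator and denominator. For $L=\lfloor q/4\rfloor\ge1$, Jensen's inequality gives

$$\mathbb EX_i^L\le\prod_{l=0}^{L-1}\frac{r+2l}{q-2-2l}\le(1+2r/q)^L.$$

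Some $\Omega$ therefore has $\max_iX_i\le m^{1/L}(1+2r/q)$. Since $m\le2^p\le2^{4L+2}\le64^L$, we obtain $\kappa\le65+128r/q$, which implies the claim.

Finally, suppose $p\ge m-1$. If $p\ge3$, combine part 3 with the bound $\kappa\le m$ from Theorem 2. If $p\le2$, use $\kappa\le m\le3$. In the remaining case of the theorem, $r\le mp$ gives $1+r/p\le2\mu$. ∎

### A.8 Proof of Theorem 4

Put $q=p+1\ge2$. All constants below depend only on $r$ and $p$.

*Upper bound.* In (11), we have $X_i\le\|(\Omega V_i)^+\|_F^2\,Z_i$, where $Z_i=\sum_t\tau_t\|\Omega e_t\|^2$ is independent of $\Omega V_i$. The first factor is a sum of $r$ variables, each distributed as $1/\chi_q^2$. Since $\Pr(\chi^2_q\le u)\le Cu^{q/2}$,

$$\Pr(X_i>u)\le rC\,\mathbb E(rZ_i/u)^{q/2}\le C'u^{-q/2}.$$

The last step uses $\mathbb EZ_i^{q/2}\le\mathbb E(\chi^2_R)^{q/2}$, which is Jensen's inequality. By a union bound, some $\Omega$ has $\max_iX_i\le(2C'm)^{2/q}$.

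*Lower bound.* Use Lemma 3 with $n=q$ and $\nu=1$, and write $\mathbb R^k=\mathbb R^{r-1}\oplus\mathbb R^{q+1}$. Choose unit vectors $v_1,\dots,v_m$ forming an $\eta$-net of the sphere in $\mathbb R^{q+1}$, with $\eta\le C''m^{-1/q}$. Let $T_i$ be the orthogonal complement of $v_i$ in $\mathbb R^{q+1}$.

The component of the unit vector $N$ in $\mathbb R^{q+1}$ has length at most one. It is zero, or its direction is within $\eta$ of some $v_i$. In either case some $i$ has $\|P_{T_i}N\|_F\le\eta$. Letting $\delta\to0$ in (8) gives

$$\kappa(m,r,p)\ge\frac1{q\eta^2}\ge\frac{m^{2/q}}{q\,(C'')^2}.\qquad∎$$
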